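# Online Constraint Satisfaction with Preemption Cannot Beat the Basic Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted constraints arrive one at a time, and an online algorithm must hold a satisfiable subset of them. It may change its assignment freely and drop constraints at any time, but a dropped constraint is lost. Can semidefinite programming take such an algorithm beyond the guarantees of linear programming, as it does offline?

We prove that it cannot. For every finite constraint language, no randomized algorithm in this model, even with unlimited computation, has a competitive ratio above the integrality gap of the basic linear program. This determines the optimal ratio for Max Cut, which is 1/2, and for Max $k$-Cut, Max E$k$-SAT ($k\ge2$) and Unique Games. The method also settles Maximum Acyclic Subgraph. If a fractional solution is supplied online and never revised, the optimal rounding ratio is exactly the gap of the basic linear program, for every relaxation between that program and the integer hull.

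For Max Cut, the barrier of $1/2+o(1)$ holds on simple graphs that become bipartite after deleting a $(\log n)^{-\Omega(1)}$ fraction of the edges. Conversely, given a bound of $o(\log^{-3}n)$ on this fraction, a polynomial-time algorithm keeps a $1-o(1)$ fraction of the edges against an oblivious adversary.

**Keywords and phrases** online algorithms, semidefinite programming, constraint satisfaction, preemption, rounding

## 1 Introduction

Many online algorithms are built in two stages. The first maintains a monotone solution to a convex relaxation, and the second rounds it as it evolves. For covering and packing linear programs, the primal-dual method [3] provides the first stage in great generality.

Offline, semidefinite relaxations are often much stronger than linear ones. The basic linear program for Max Cut has integrality gap 1/2, whereas the algorithm of Goemans and Williamson [9] has ratio 0.878. When some cut contains a $1-\varepsilon$ fraction of the edges, it cuts a $1-O(\sqrt\varepsilon)$ fraction. Raghavendra [19] showed that, under the Unique Games Conjecture, one semidefinite program gives the optimal approximation for every constraint satisfaction problem (CSP).

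With Max Cut as their motivating example, Elad, Kale and Naor [7] extended the online primal-dual method to semidefinite covering programs. Later work treats resource allocation over the semidefinite cone [6], predictions [10], and matrix factorization [18]. These results leave the motivating question open: does the advantage of semidefinite programming on problems like Max Cut survive online?

We study the version of Max Cut that is an online covering problem. Edges arrive, and a growing set of deleted edges must meet every odd cycle. The algorithm is paid for the edges that remain. For a general CSP, the constraints that remain must be satisfiable. This is the usual rule of *preemption*, or free disposal (see, e.g., [2]). Online versions of Max 2-SAT on random formulas were considered in [5].

The model is generous to the algorithm, and existing lower bounds do not apply to it. When variables arrive and receive irrevocable values, as in the recent 3/4 bound for Max SAT [15], an algorithm can fail even on satisfiable instances. A preemptive algorithm can keep all of such an instance. The basic linear program is known to be the threshold for constant-time and streaming algorithms [23, 8, 22], but those bounds restrict queries or memory. Our algorithms see and remember the whole past. Finally, in online learning, where a constraint is scored only when it arrives, semidefinite programming gives efficient algorithms with near-optimal regret [12, 4].

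### 1.1 Results

Our main result (Theorem 1, Section 3) turns every integrality gap of the basic linear program into an online lower bound. Suppose some instance has fractional value $c$ and optimum $s$. Then there are input sequences with optimum at least $c-\varepsilon$ on which every online algorithm keeps at most $s+\varepsilon$ of the weight in expectation. No complexity assumption is involved. In particular, keeping the edges of one random cut is an optimal algorithm for online Max Cut. To our knowledge, this special case is already new.

In Section 4 we determine, up to the exponent of a logarithm, how close to bipartite a graph must be for an online algorithm to benefit. On simple $n$-vertex graphs with optimum $1-O(\log^{-1/33}n)$, no algorithm can guarantee more than $1/2+o(1)$. On the other hand, given that the optimum is at least $1-\varepsilon$, a polynomial-time algorithm based on a linear relaxation keeps $1-O((\varepsilon\log^3n)^{1/4})$.

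In Section 5 we isolate the rounding stage. When the marginals of a fractional solution are supplied online and never revised, the optimal rounding ratio equals the gap of the basic linear program, however strong the relaxation is. We also show that a random order is optimal for every ordering predicate. Without a supplied fractional solution, we do not claim that the gap is attainable for every language.

**Techniques.** Our instances are long codes built from the local distributions of a fractional solution, as in dictatorship tests [19]. The new ingredient is that a good coordinate is disclosed gradually, through a nested random sequence of candidate sets. An entropy argument shows that past assignments carry almost no information about the current candidates. Reverse hypercontractivity [17] then shows that a long-lived constraint remains satisfied when those coordinates are resampled independently for each variable. A martingale argument turns this into an independent rounding of the original instance, whose value is at most $s$.

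## 2 The Model and Definitions

A *language* $\Gamma$ is a finite set of nonempty relations over a finite domain $D$. A *constraint* $C$ applies a relation $R\in\Gamma$ to distinct variables $v_1,\dots,v_r$. We write all constraints with the largest arity $r$; smaller arities only shorten the sums below. An *instance* $I$ is a finite list of constraints with weights $w_C$, normalized in the analysis to sum to 1. Its optimum $\mathrm{opt}(I)$ is the largest weight satisfied by an assignment.

The *basic linear program* chooses a distribution $\mu_v$ on $D$ for each variable. For each constraint it chooses a distribution $\mu_C$ on $D^r$ with marginals $\mu_{v_1},\dots,\mu_{v_r}$. It maximizes $\sum_Cw_C\,\mu_C(R)$, where $R$ is the relation of $C$. We denote the maximum by $\mathrm{lp}(I)$, and the *integrality gap* by
$$\alpha(\Gamma)=\inf_I\ \mathrm{opt}(I)/\mathrm{lp}(I).$$

For a string $x$ indexed by $\Lambda$ and a set $S\subseteq\Lambda$, we write $x_S$ for the restriction and $\bar S=\Lambda\setminus S$. Total variation distance is $d_{TV}$. Entropy $H$ and mutual information $\mathrm I$ use natural logarithms. We write $\mathrm{dep}(X;Y)$ for the total variation distance between the law of $(X,Y)$ and the product of its marginals. Pinsker's inequality gives $\mathrm{dep}(X;Y)\le\sqrt{\mathrm I(X;Y)/2}$.

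### 2.1 The Online Model

The variables are known in advance, and weighted constraints $C_1,C_2,\dots$ arrive. Starting from $H_0=\emptyset$, the algorithm chooses a satisfiable set $H_t\subseteq H_{t-1}\cup\{C_t\}$ at step $t$. Its *value* is the fraction of the total weight that it holds at the end. It is $\beta$-*competitive* if its expected value is at least $\beta\cdot\mathrm{opt}$ on every sequence. Throughout, the adversary is oblivious: the sequence does not depend on the algorithm's random bits.

**The covering view.** The discarded constraints form a growing set that meets every unsatisfiable subfamily seen so far. Thus irrevocability has the same meaning as in [3, 7]: covering variables only increase. The assignment that certifies feasibility may change completely at every step.

## 3 The General Lower Bound

Fix an instance $I$ and a feasible solution $(\mu_v,\mu_C)$ of its basic linear program. Except in Section 5.3, this solution is optimal.

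### 3.1 Intuition

We replace each variable by a family of strings. Constraints arrive in $L$ batches. In batch $j$, the strings in a constraint follow a slightly noisy version of $\mu_C$ on a set $S_j$ of coordinates, and are independent elsewhere. Each $S_j$ is a tiny random part of $S_{j-1}$. In hindsight, reading one coordinate of $S_L$ nearly achieves the fractional value on all batches.

To get more than $\mathrm{opt}(I)$ from batch $j$, an assignment must depend on $S_j$. Earlier assignments barely do, so the algorithm has to start reading new coordinates. This exposes its old constraints to new noise. The offline solution pays for the noise once, while the online algorithm pays in every batch in which it tries to gain.

### 3.2 Description of the Instances

The parameters are $\gamma\in(0,1)$ and positive integers $L,B,N$. One may take $N=1$ until Section 5. Let $\Lambda=[B]^L\times[N]$, and choose $\lambda\in[B]^L$ uniformly. Let $S_j$ consist of the coordinates $(\pi,b)\in\Lambda$ for which $\pi$ agrees with $\lambda$ in its first $j$ symbols.

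The new variables are the pairs $(v,x)$, where $v$ is a variable of $I$ and $x\in D^\Lambda$. Batch $j$ lists the possible outcomes of the following experiment, each with weight $1/L$ times its probability.

1. Draw $C=(R;v_1,\dots,v_r)$ from $I$ according to its weight.
2. Independently for each $\ell\in\Lambda$, draw $(\omega^1_\ell,\dots,\omega^r_\ell)$ from $\mu_C$ if $\ell\in S_j$, and from $\mu_{v_1}\otimes\dots\otimes\mu_{v_r}$ otherwise.
3. Obtain $x^a$ from $\omega^a$ by $\gamma$-*resampling*: independently with probability $\gamma$, replace each entry by a fresh sample from $\mu_{v_a}$.
4. Output the constraint $R$ on $(v_1,x^1),\dots,(v_r,x^r)$.

Note that batch $j$ depends only on $\lambda_1,\dots,\lambda_j$. Also, the law of a single pair $(\omega^a,x^a)$ depends only on $v_a$.

▶ **Theorem 1.** *For every language $\Gamma$, instance $I$ and $\varepsilon\in(0,1)$, there is a finitely supported distribution on input sequences over $\Gamma$ such that:*

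- *every sequence has optimum at least $\mathrm{lp}(I)-\varepsilon$;*
- *every randomized online algorithm has expected value at most $\mathrm{opt}(I)+\varepsilon$.*

*Consequently, no online algorithm is $\beta$-competitive for any $\beta>\alpha(\Gamma)$.*

We begin with three general lemmas. Call a pair of finite random strings $(\omega,x)$ $\gamma$-*noisy* if it has two properties. First, the pairs $(\omega_\ell,x_\ell)$ are independent. Second, each $\omega_\ell$ can be generated from $x_\ell$ by a channel that, on an independent coin of probability $\gamma$, ignores its input. Resampling is reversible, so each pair $(\omega^a,x^a)$ above is $\gamma$-noisy.

▶ **Lemma 2.** *Let $(\omega,x)$ be $\gamma$-noisy and let $F$ be a function of $x$. If $S$ is chosen uniformly from $B$ disjoint subsets of $\Lambda$, then*
$$\mathbb E_S\ \mathrm{dep}\big((\omega_{\bar S},F);\,x_S\big)\le\sqrt{H(F)/(2\gamma B)}.$$

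**Proof.** Order $\Lambda$. Let $U_\ell=(x_{<\ell},\omega_{\Lambda\setminus\{\ell\}})$, which is independent of $(\omega_\ell,x_\ell)$, and put
$$a_\ell=\mathrm I(F,U_\ell;x_\ell)=\mathrm I(F;x_\ell\mid U_\ell).$$
For every set $S$, the chain rule and the independence of the entries of $x$ give
$$\mathrm I(\omega_{\bar S},F;x_S)=\sum_{\ell\in S}\mathrm I\big(\omega_{\bar S},F,(x_{\ell'})_{\ell'\in S,\,\ell'<\ell}\,;\,x_\ell\big)\le\sum_{\ell\in S}a_\ell .$$
Given $U_\ell$, the variables $F,x_\ell,\omega_\ell$ form a Markov chain. Revealing the coin of the channel shows that $\mathrm I(F;\omega_\ell\mid U_\ell)\le(1-\gamma)a_\ell$. Hence
$$\mathrm I(F;x_\ell\mid x_{<\ell},\omega)=a_\ell-\mathrm I(F;\omega_\ell\mid U_\ell)\ge\gamma a_\ell .$$
The left sides sum to $\mathrm I(F;x\mid\omega)\le H(F)$. So the average of $\mathrm I(\omega_{\bar S},F;x_S)$ over the $B$ sets is at most $H(F)/(\gamma B)$. The inequalities of Pinsker and Jensen finish the proof. ◀

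▶ **Lemma 3.** *Let $\omega^1,\dots,\omega^r$ be random strings whose columns $(\omega^a_\ell)_{a\le r}$ are independent. Obtain $x^1,\dots,x^r$ from them by applying independent noise to every entry. Fix a set $S$ and functions $F^a$, and define the* states *$Z^a=(\omega^a_{\bar S},F^a(x^a))$. The joint law of $(Z^a,x^a)_{a\le r}$ is within distance $\sum_a\mathrm{dep}(Z^a;x^a_S)$ of the following* decoupled experiment.

1. *Draw $(\omega^a_{\bar S})_a$ from its true joint law. Independently for each $a$, draw $Z^a$ from its conditional law given $\omega^a_{\bar S}$.*
2. *Independently of step 1, draw $(x^a_S)_a$ from its true joint law.*
3. *Independently for each $a$, draw $x^a$ from its conditional law given $(Z^a,x^a_S)$. If that pair has probability zero, use any fixed rule.*

**Proof.** In the true experiment, $(\omega^a_{\bar S})_a$ and $(x^a_S)_a$ are independent. Given both, the strings $x^a$ are independent, and the law of $x^a$ depends only on $(\omega^a_{\bar S},x^a_S)$. Thus the true experiment differs from the decoupled one in just one respect: it draws the value $F^a$ given $(\omega^a_{\bar S},x^a_S)$, rather than given $\omega^a_{\bar S}$ alone. The expected distance between these two conditional laws is $\mathrm{dep}(Z^a;x^a_S)$. Couple them for each $a$. ◀

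The next lemma is a case of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [17]. We include a short proof.

▶ **Lemma 4.** *Let $\omega^1,\dots,\omega^r$ be arbitrarily coupled strings, each with a product distribution. Obtain $x^a$ from $\omega^a$ by independent $\gamma$-resampling. For all functions $g_a$ with values in $[0,1]$,*
$$\mathbb E\prod_ag_a(x^a)\ge\Big(\prod_a\mathbb E\,g_a(x^a)\Big)^{1/\gamma}.$$

**Proof.** By continuity we may assume that all functions are positive. Let $T$ be the resampling operator and let $G(g)=\exp\mathbb E\ln g$. We claim that $G((Tg)^\gamma)\ge\mathbb E g^\gamma$.

For one coordinate, scale so that $\mathbb Eg=1$. Then $Tg=\gamma+(1-\gamma)g$. For all $u>0$,
$$\ln(\gamma+(1-\gamma)u)\ge(u^\gamma-1)/\gamma-\gamma(u-1).$$
Indeed, the two sides agree at $u=1$, and their difference has derivative
$$\frac{1-\gamma}{\gamma+(1-\gamma)u}+\gamma-u^{\gamma-1}.$$
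For $u\le1$ this is nonpositive, because $\gamma+(1-\gamma)u\ge u^{1-\gamma}$ and $u^{\gamma-1}\ge1$. For $u\ge1$ it is at least $(1-\gamma)/u+\gamma-u^{\gamma-1}$, which is nonnegative by the AM-GM inequality. Setting $u=g$ and averaging gives $\gamma\,\mathbb E\ln Tg\ge\mathbb Eg^\gamma-1\ge\ln\mathbb Eg^\gamma$.

For several coordinates, split them into two groups, indicated by subscripts. Induction and the concavity of the geometric mean give
$$G_2G_1\big((T_1T_2g)^\gamma\big)\ge G_2\mathbb E_1\big((T_2g)^\gamma\big)\ge\mathbb E_1G_2\big((T_2g)^\gamma\big)\ge\mathbb Eg^\gamma .$$
This proves the claim. Finally, Jensen's inequality gives
$$\mathbb E\prod_ag_a(x^a)=\mathbb E\prod_aTg_a(\omega^a)\ge\prod_aG(Tg_a)\ge\prod_a(\mathbb Eg_a^\gamma)^{1/\gamma},$$
and $g_a^\gamma\ge g_a$. ◀

We now return to the construction. Let $A$ be an alphabet of size $q$, and fix a relation $R_C\subseteq A^r$ for each $C\in I$. For Theorem 1 we take $A=D$ and the relation of $C$; Section 5.3 uses another choice. A map $f$ from the new variables to $A$ *satisfies* a constraint generated from $C$ if $(f(v_a,x^a))_a\in R_C$.

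Let $f_1,\dots,f_L$ be such maps, where $f_j$ depends only on $\lambda_1,\dots,\lambda_j$. For a constraint of batch $j$, let $\tau$ be the first $k\ge j$ for which $f_k$ violates it, or $\infty$ if there is none. Let $p^k_v$ be the law of $f_k(v,x)$ for $x\sim\mu_v^{\Lambda}$.

For fixed $\lambda$, define the state at time $i$ of a pair $(\omega,x)$ belonging to $v$, and its dependence on the current candidates, by
$$Z_i=\big(\omega_{\bar S_i},f_1(v,x),\dots,f_{i-1}(v,x)\big),\qquad \eta_i(v)=\mathrm{dep}(Z_i;x_{S_i}).$$
Each $Z_i$ is a function of $Z_{i+1}$. Given $\lambda_1,\dots,\lambda_{i-1}$, the maps $f_1,\dots,f_{i-1}$ are fixed and $S_i$ is uniform among $B$ disjoint sets. Lemma 2 therefore yields
$$\mathbb E_\lambda\,\eta_i(v)\le\eta:=\sqrt{L\ln q/(2\gamma B)}.\tag{1}$$

▶ **Lemma 5.** *Fix $\lambda$, a constraint $C$, and indices $j\le i\le k$. Generate a constraint of batch $j$ from $C$. For each time $t$, let $M^a_t$ be the conditional law of $f_k(v_a,x^a)$ given the state $Z^a_t$, and put*
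$$V_t=(M^1_t\otimes\dots\otimes M^r_t)(R_C),\qquad h_t=\sum_a\eta_t(v_a).$$
*Then*

(a) $\ \Pr[\tau\ge i]\le\mathbb EV_i+q^r\big(\Pr[i\le\tau\le k]+h_i\big)^\gamma+2h_i$;

(b) $\ \mathbb EV_j\le(p^k_{v_1}\otimes\dots\otimes p^k_{v_r})(R_C)+h_j$.

**Proof.** (a) Apply Lemma 3 with $S=S_i$, and mark the decoupled experiment by a tilde. The event $E=\{\tau\ge i\}$ is determined by the states $Z^a_i$.

Given the states, let $g_{a,d}(y)$ be the probability that step 3 produces $f_k(v_a,x^a)=d$ when $x^a_S=y$. Let $\tilde M^a(d)$ be the average of $g_{a,d}$ under the law of $x^a_S$. The number $M^a_i(d)$ is the average of the same function under the true conditional law of $x^a_S$ given $Z^a_i$. Each state has the same marginal law in both experiments, so
$$\tilde{\mathbb E}\,d_{TV}(M^a_i,\tilde M^a)\le\eta_i(v_a).\tag{2}$$

Put $U=1-(\tilde M^1\otimes\dots\otimes\tilde M^r)(R_C)$. If $U>0$, some tuple $d\notin R_C$ has $\prod_a\tilde M^a(d_a)\ge U/q^r$. Apply Lemma 4 on the coordinates of $S$ to the functions $g_{a,d_a}$. It shows that, given the states, $f_k$ violates the constraint with probability at least $(U/q^r)^{1/\gamma}$. By Jensen's inequality and Lemma 3,
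$$\tilde{\mathbb E}[1_EU]\le q^r\,\widetilde{\Pr}[E\text{ and }f_k\text{ violates}]^\gamma\le q^r\big(\Pr[i\le\tau\le k]+h_i\big)^\gamma .$$
Lemma 3 and (2) also give $\mathbb E[1_E(1-V_i)]\le\tilde{\mathbb E}[1_EU]+2h_i$. Since $\Pr[E]\le\mathbb EV_i+\mathbb E[1_E(1-V_i)]$, part (a) follows.

(b) Apply Lemma 3 with $S=S_j$. In batch $j$ the strings $\omega^a_{\bar S_j}$ are independent, so the decoupled states are independent. Each has its true law, and hence $\tilde{\mathbb E}M^a_j=p^k_{v_a}$. Therefore $\tilde{\mathbb E}V_j=(\bigotimes_ap^k_{v_a})(R_C)$, and the true expectation differs from this by at most $h_j$. ◀

▶ **Lemma 6.** *Given $r,q,\gamma,\varepsilon$, there are $L$ and $B$ such that the following holds for every $N$. If $\sum_Cw_C\,(\bigotimes_ap^k_{v_a})(R_C)\le s$ for all $\lambda$ and $k$, then $\Pr[\tau=\infty]\le s+\varepsilon$. Here $\lambda$ and $j\in[L]$ are uniform, and the constraint is drawn from batch $j$.*

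**Proof.** Let $L=Q^J$ for integers $Q,J\ge2$ chosen below. The events $Q^t\le\tau-j<Q^{t+1}$, for $0\le t<J$, are disjoint. So there is a $K=Q^t$ with
$$\Pr[K\le\tau-j<QK]\le1/J.\tag{3}$$
Partition $[L]$ into intervals of length $QK$. For a given $j$, let $k$ be the last index of its interval, and let $i=j+K$. Call $j$ *early* if $i\le k$. All but a $1/Q$ fraction of the indices are early. For early $j$, the event $i\le\tau\le k$ implies the event in (3).

Next we compare $V_i$ with $V_j$. Fix $\lambda$, a variable $v$ and an interval, and hence $k$. The conditional laws $M_t$ of $f_k(v,x)$ given $Z_t$ form a martingale of probability vectors. Its increments are orthogonal, and their expected squared Euclidean norms sum to at most 1. Each increment occurs in at most $K$ of the differences $M_{j+K}-M_j$. Summing over the early indices of the interval,
$$\sum_j\mathbb E\|M_{j+K}-M_j\|_2^2\le K.$$
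The law of this martingale is the same in every batch and for every constraint containing $v$. Moreover,
$$|V_i-V_j|\le\sum_ad_{TV}(M^a_i,M^a_j)\le\sqrt q\sum_a\|M^a_i-M^a_j\|_2 .$$
By Cauchy–Schwarz, $\mathbb E\big[1_{j\text{ early}}\,|V_i-V_j|\big]\le r\sqrt{q/Q}$.

Now average both parts of Lemma 5 over $\lambda$, $C$ and the early $j$. Using (1), (3) and the concavity of $u\mapsto u^\gamma$, we obtain
$$\Pr[\tau=\infty]\le s+\frac1Q+r\sqrt{\frac qQ}+q^r\Big(\frac1J+r\eta\Big)^\gamma+3r\eta .$$
Choose $Q$ and $J$ large, which fixes $L$. Then choose $B$ large, which makes $\eta$ as small as needed. ◀

**Proof of Theorem 1.** Take $\gamma=\varepsilon/r$, and take $L,B$ from Lemma 6.

- Fix $\ell\in S_L$ and give $(v,x)$ the value $x_\ell$. In every batch, $(\omega^a_\ell)_a$ has law $\mu_C$, and resampling changes it with probability at most $r\gamma$. So the optimum is at least $\mathrm{lp}(I)-\varepsilon$.
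- Fix the random bits of the algorithm, and let $f_j$ be an assignment satisfying the constraints it holds after batch $j$. Every constraint held at the end has $\tau=\infty$. The sum in the hypothesis of Lemma 6 is the expected value in $I$ of the assignment that draws each $v$ independently from $p^k_v$. Hence the lemma applies with $s=\mathrm{opt}(I)$.

A competitive ratio is thus at most $(\mathrm{opt}(I)+\varepsilon)/(\mathrm{lp}(I)-\varepsilon)$, for every $I$ and all small $\varepsilon$. ◀

▶ **Corollary 7.** *The optimal competitive ratio is $1-1/k$ for Max $k$-Cut, $1-2^{-k}$ for Max E$k$-SAT with $k\ge2$, and $1/q$ for Unique Games with $q$ labels. More generally, let $\Gamma$ consist of all translates of a relation $P\subseteq\mathbb Z_q^r$ that supports a distribution with uniform marginals. Then the optimal ratio is $|P|/q^r$.*

**Proof.** Each ratio is achieved by keeping the constraints satisfied by one uniformly random assignment. For Max $k$-Cut, large cliques have fractional value 1 and optimum tending to $1-1/k$. For the general statement, put all $q^r$ translates of $P$ on the same $r$ variables. The fractional value is 1, and every assignment has value $|P|/q^r$. This covers E$k$-SAT, and it covers Unique Games through the equations $u-v=b$. ◀

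## 4 Max Cut

The instances of Section 3 are enormous in terms of $1/\varepsilon$. For Max Cut we now show that the correct scale of $\varepsilon$ is an inverse power of $\log n$.

### 4.1 A Smaller Instance

We use a discrete torus. Offline, $L$ directions of a torus can be cut at only $O(\sqrt L)$ times the cost of one. This fact underlies Raz's counterexample to strong parallel repetition [21] and the foams of [14]. We show that the saving is unavailable when the directions are revealed one at a time.

For a large even integer $t$, set
$$q=t^4,\qquad K=t^5,\qquad L=t^6,\qquad\gamma=q^{-2},\qquad B=72t^{26}.$$
Let $\Lambda=[L]\times[B]$, choose $\lambda\in[B]^L$ uniformly, and write $\ell_j=(j,\lambda_j)$. The vertex set is $\mathbb Z_q^\Lambda$.

A *noise vector* has independent entries. Each is uniform on $\mathbb Z_q$ with probability $\gamma$, and uniform on $\{0,1\}$ otherwise. A random edge $xy$ of batch $j$ is given by
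$$x=\omega+\xi,\qquad y=\omega'+\xi',\qquad\omega'=\omega+(q/2)e_{\ell_j},$$
where $\omega$ is uniform and $\xi,\xi'$ are independent noise vectors. Since $x$ is independent of $\xi$, the pair $(\omega,x)$ is $\gamma$-noisy. The pair $(\omega',y)$ has the same law.

▶ **Theorem 8.** *For all large $n$ there is a distribution on edge sequences of simple unweighted $n$-vertex graphs with the following properties. Each graph has optimum $1-O(\log^{-1/33}n)$, and every online algorithm has expected value at most $1/2+O(\log^{-1/33}n)$.*

▶ **Lemma 9.** *Let $f_1,\dots,f_L:\mathbb Z_q^\Lambda\to\{0,1\}$ be cuts, where $f_j$ depends only on $\lambda_1,\dots,\lambda_j$. For uniform $\lambda$ and $j$, a random edge of batch $j$ is cut by all of $f_j,\dots,f_L$ with probability at most $1/2+15/t$.*

**Proof.** Define $\tau$ as before. Let $Z_k=(\omega_{\Lambda\setminus\{\ell_k\}},f_1(x),\dots,f_{k-1}(x))$ and $\eta_k=\mathrm{dep}(Z_k;x_{\ell_k})$. Lemma 2 gives
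$$\mathbb E_\lambda\eta_k\le\sqrt{L\ln2/(2\gamma B)}\le1/(12L).$$
Let $g(u)=\Pr[f_k(x)=1\mid Z_k,\ x_{\ell_k}=u]$, and let $\bar g$ be its average over $u\in\mathbb Z_q$. The *prediction* for $x$ at time $k$ is 1 if $\bar g\ge1/2$, and 0 otherwise. It is a function of $Z_k$. We say that $x$ is *surprised* at time $k$ if $f_k(x)$ differs from the prediction. The same definitions apply to $y$.

First let $k>j$. Use the decoupled experiment with $S=\{\ell_k\}$, and condition on both states. The values of $f_k$ can be generated as $\varphi(x_{\ell_k})$ and $\varphi'(y_{\ell_k})$, where $\varphi,\varphi':\mathbb Z_q\to\{0,1\}$ are independent random functions, also independent of their arguments. We take the bits $\varphi(u)$ to be independent, with means $g(u)$.

By the AM-GM inequality, $\varphi$ is nonconstant with probability at least
$$1-\bar g^q-(1-\bar g)^q\ge2\bar g(1-\bar g)\ge\min(\bar g,1-\bar g).$$
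The last quantity is the probability that $x$ is surprised. If $\varphi$ is nonconstant, pick $u$ with $\varphi(u)\ne\varphi(u+1)$. One of these two values equals $\varphi'(u)$. The pair $(x_{\ell_k},y_{\ell_k})$ takes each of the values $(u,u)$ and $(u+1,u)$ with probability at least $(1-\gamma)^2/(4q)\ge1/(5q)$. So the edge is uncut with probability at least $1/(5q)$ times that of a surprise.

The event $\tau\ge k$ is determined by the states. Returning to the true experiment by Lemma 3,
$$\Pr[\tau\ge k,\ x\text{ surprised at }k]\le5q\Pr[\tau=k]+12q\,\eta_k .$$
Sum over $k>j$ and average over $\lambda$. The right sides total at most $6q$. By Markov's inequality, the probability that $\tau=\infty$ and $x$ has at least $K$ surprises after time $j$ is at most $6q/K$.

For any pair $(\omega,x)$, at most $K$ surprises are followed by fewer than $K$ further surprises. The law of $(\omega,x)$ does not depend on $j$. Hence, for uniform $j$,
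$$\Pr[\tau=\infty,\ x\text{ surprised at }j]\le6q/K+K/L=7/t.$$
The same bound holds for $y$.

Finally, decouple at time $j$. The strings $\omega$ and $\omega'$ agree outside $\ell_j$. Given this common part, the two decoupled states are independent and identically distributed. So in the true experiment the two predictions differ with probability at most $1/2+2\eta_j$. If $f_j$ cuts the edge, then either the predictions differ or an endpoint is surprised. Adding the three bounds proves the lemma. ◀

**Proof of Theorem 8.** *The optimum.* Let $z(x)=\sum_jx_{\ell_j}\in\mathbb Z_q$. Cut the vertices according to whether $z(x)$ lies in a random arc of length $q/2$. For every edge,
$$z(y)-z(x)=q/2+W,\qquad W=\sum_j(\xi'_{\ell_j}-\xi_{\ell_j}),$$
and the edge is uncut with probability at most $2|W|/q$. Except with probability $2L\gamma$, all the noise terms in $W$ were drawn from $\{0,1\}$. Conditioned on this, $\mathbb E|W|\le\sqrt{L/2}$. So for each $\lambda$, some cut misses at most $2L/q^2+\sqrt{2L}/q\le3/t$ of the weight.

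*Sampling.* Let $n_0=q^{|\Lambda|}$. Draw $m=n_0t^2$ edges for each batch, and present them while skipping loops and repetitions. The sampled triples $(\omega,\xi,\xi')$ are independent of $\lambda$. Once we fix them and the algorithm's random bits, the algorithm's cuts at the ends of the batches satisfy the hypothesis of Lemma 9.

For fixed $\lambda$ and a fixed sequence of cuts, the fraction of samples with $\tau=\infty$ is an average of $mL$ independent indicators. There are $2^{n_0L}$ sequences of cuts. By Hoeffding's bound, the expected maximum excess of this fraction over its mean is at most $\sqrt{n_0L\ln2/(2mL)}\le1/t$. The algorithm therefore keeps an expected fraction of at most $1/2+16/t$ of the samples.

Given $x$, each value of $y$ has probability at most $2^{-|\Lambda|}$. The expected fraction of skipped samples is thus at most $(1+2Lt^2)2^{-|\Lambda|}\le1/t^2$. By the inequalities of Markov and Chebyshev, with probability $1-O(1/t)$ at most $1/t$ of the samples are skipped and the cut above misses at most $4/t$ of them. Condition on this event. Every graph then has optimum $1-O(1/t)$, and every algorithm has expected value at most $1/2+O(1/t)$.

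Since $\ln n_0=O(t^{32}\ln t)$, we may take $t=\Theta(\log^{1/33}n)$ and add isolated vertices. ◀

### 4.2 Algorithm Description

The algorithm is given $n\ge3$ and $\varepsilon$, and is promised a simple unweighted graph with optimum at least $1-\varepsilon$. Let $m$ be the number of edges, which it need not know. Put $\delta=(\varepsilon\ln^3n)^{1/4}$. If $\varepsilon<n^{-2}$, the graph is bipartite and we keep everything. If $\delta>1/4$, the guarantee below is vacuous. So assume $n^{-1/2}\le\delta\le1/4$, and set
$$\Delta=\delta/\ln n,\qquad\theta=\Delta^3,\qquad h=8\ln n,\qquad h'=(40\ln n)/\Delta .$$

Let $\mathcal P$ be the metric polytope. It consists of the symmetric matrices $p\in[-1,1]^{n\times n}$ with unit diagonal that satisfy
$$|p(a,u)-\sigma p(a,v)|\le1-\sigma p(u,v)\qquad\text{for all }a,u,v\text{ and }\sigma=\pm1.\tag{4}$$
An optimal cut $\chi\in\{\pm1\}^n$ gives the point $p^*=\chi\chi^T\in\mathcal P$.

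Each vertex $v$ carries a *label* $(c,s)$, consisting of a vertex $c$, called its centre, and a sign $s$. The *score* of this label at $p$ is $b_c+s\,p(c,v)$, where $b_c$ is a random shift. We borrow exponential shifts from [16] and exponential radii from [1]. Step $t$ uses a point $p_t\in\mathcal P$, supplied by Lemma 12. The sequence $(p_t)$ is independent of the shifts and radii.

---

**Algorithm 1** Maintaining a bipartite subgraph

Give each vertex $v$ the label $(v,+1)$. Draw independent exponential shifts $b_c$ of rate $h$. If some $b_c>1/4$, abort and discard every edge. Otherwise, when edge $t$ arrives, do the following with $p=p_t$.

1. Discard every held or new edge $uv$ with $1+p(u,v)>\theta$.
2. While some vertex $w$, with label $(c,s)$, could raise its score by more than $\Delta$ by taking a label $(c',s')$:
   - Let $\rho$ be the minimum of $\Delta/4$ and a fresh exponential variable of rate $h'$.
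   - To each vertex $v$ with a label $(c,s_v)$ and $1-s s_v\,p(w,v)\le\rho$, give the label $(c',s's s_v)$.
   - Discard every held edge with exactly one endpoint just relabelled.
3. Hold the new edge if it passed step 1 and its endpoints have the same centre and opposite signs. Otherwise discard it.

---

Every held edge always has a common centre and opposite signs, so the held graph is bipartite.

▶ **Theorem 10.** *There is a randomized polynomial-time online algorithm which, given $n$ and $\varepsilon$, has expected value $1-O((\varepsilon\log^3n)^{1/4})$ on every simple unweighted $n$-vertex graph with optimum at least $1-\varepsilon$, in every arrival order fixed in advance.*

Let $d_t(v)$ be the degree of $v$ among the first $t-1$ edges. Let $\mathrm{sc}_t(v,p)$ be the score at $p$ of the label of $v$ after edge $t$ is processed. Let $X_t$ be the set of edges discarded in step 1 at time $t$. Define the random affine function
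$$\phi_t(p)=\frac1\theta\sum_{uv\in X_t}\big(1+p(u,v)\big)+80\delta\sum_vd_t(v)\big(\mathrm{sc}_t(v,p)-\mathrm{sc}_{t-1}(v,p)\big),$$
with $\phi_t=0$ in an aborted run.

▶ **Lemma 11.** *The loop runs at most $5n/\Delta$ times per arrival. The expected number of discarded edges is at most $\mathbb E\sum_t\phi_t(p_t)+O(\delta m)$. Moreover, $\sum_t\phi_t(p^*)=O(\delta m)$ in every run.*

**Proof.** The run aborts with probability at most $ne^{-h/4}=1/n\le\delta$. Otherwise all scores lie in $[-1,5/4]$. By (4), the old and new scores of a relabelled vertex are each within $\rho$ of those of $w$. So it gains at least $\Delta-2\rho\ge\Delta/2$. Since $w$ itself is relabelled, the bound on the loop follows.

*Step 1.* The first term of $\phi_t(p_t)$ is at least $|X_t|$.

*Step 2.* Consider one iteration and a held edge with centre $c$. Its endpoints have opposite signs. By (4) and step 1, the two quantities compared with $\rho$ are numbers $a\le a'\le a+\theta$. The edge is discarded with probability
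$$\Pr[a\le\rho<a']\le h'\theta\Pr[\rho\ge a]+e^{-h'\Delta/4}.$$
The last term equals $n^{-10}$, and contributes $O(\delta m)$ over all edges and iterations. The event $\rho\ge a$ means that an endpoint is relabelled. For each earlier incident edge, a relabelling adds at least $80\delta\cdot\Delta/2=h'\theta$ to $\phi_t(p_t)$. This pays for the other term.

*Step 3.* Let $uv$ be a new edge that passed step 1. Rank the centres by $b_c+|p(c,u)|$. Condition on which centre is first and on all the other shifts. By memorylessness, its lead is at most $\Delta+2\theta$ with probability at most $h(\Delta+2\theta)\le24\delta$.

Otherwise, by (4), the same centre $c$ leads by more than $\Delta$ for both endpoints, so both have centre $c$ when the loop ends. Comparison with the label $(u,+1)$ gives $s_u\,p(c,u)\ge1-\Delta-1/4\ge1/2$, and likewise for $v$. As $|p(c,u)+p(c,v)|\le\theta<1$, the signs are opposite and the edge is held.

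*The value at $p^*$.* Each edge lies in at most one set $X_t$, so the first terms total at most $2\varepsilon m/\theta=2\delta m$. The second terms telescope for each edge and each of its endpoints. They total at most $80\delta\cdot2m\cdot9/4$. ◀

If the input came from a known distribution, the conditional expectation of $p^*$ would be a suitable $p_t$, as in posterior matching [13]. The next lemma computes a substitute. It uses a standard no-regret method for expected variational inequalities (see [24]).

▶ **Lemma 12.** *The points $p_t$ can be chosen online in randomized polynomial time, independently of the shifts and radii, so that $\mathbb E\sum_t\phi_t(p_t)\le\mathbb E\sum_t\phi_t(p^*)+\delta m$.*

**Proof.** Using separate random bits, we construct distributions $\pi_t$ on $\mathcal P$. A run of Algorithm 1 draws each $p_t$ independently from $\pi_t$.

Given $\pi_1,\dots,\pi_{t-1}$, let $G_{t-1}$ be the expectation of the function $\sum_{s<t}\phi_s$ over a run. Let $\phi^p_t$ be the expectation of the function $\phi_t$ over a run in which $p_t=p$.

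Start with any $p^1\in\mathcal P$. For $k=1,\dots,J$, simulate a fresh run on the first $t$ edges with $p_t=p^k$, and record the affine function $\psi_k=\sum_{s\le t}\phi_s$. Obtain $p^{k+1}$ by a projected gradient step on $\psi_k$. Let $\pi_t$ be uniform on $p^1,\dots,p^J$. The conditional mean of $\psi_k$ is $\bar\psi_k=G_{t-1}+\phi_t^{p^k}$, and these means average to $G_t$.

The gradients and the diameter of $\mathcal P$ are bounded by $\mathrm{poly}(n)$. Online gradient descent [25] therefore guarantees
$$\sum_k\big(\psi_k(p^k)-\psi_k(p)\big)\le\mathrm{poly}(n)\sqrt J\qquad\text{for all }p\in\mathcal P.$$
The vectors $\zeta_k=\nabla\bar\psi_k-\nabla\psi_k$ are martingale differences. So $\mathbb E\langle\zeta_k,p^k\rangle=0$ and $\mathbb E\|\sum_k\zeta_k\|_2\le\mathrm{poly}(n)\sqrt J$. For a suitable $J=\mathrm{poly}(n)$ it follows that
$$\mathbb E\Big[\frac1J\sum_k\bar\psi_k(p^k)-\min_{\mathcal P}G_t\Big]\le\delta .$$
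On the other hand, $\bar\psi_k(p^k)\ge\min_{\mathcal P}G_{t-1}+\phi_t^{p^k}(p^k)$. Hence
$$\mathbb E\,\phi_t(p_t)\le\mathbb E\big[\min_{\mathcal P}G_t-\min_{\mathcal P}G_{t-1}\big]+\delta .$$
Sum over $t$, and use $G_0=0$ and $\min_{\mathcal P}G_m\le G_m(p^*)$. ◀

**Proof of Theorem 10.** By Lemmas 11 and 12, the algorithm discards $O(\delta m)$ edges in expectation. Each arrival needs polynomially many simulations and projections onto $\mathcal P$, which has $O(n^3)$ defining inequalities. ◀

## 5 Rounding

We now show that the loss in Theorem 1 persists when the fractional stage is solved for free, and that in this setting the bound is exact for every language.

### 5.1 Supplying the Fractional Solution

In a *fractional input*, every variable $v$ comes with a distribution $\mu_v$, and every constraint $C$ arrives with a number $y_C\in[0,1]$. These data are never revised. In the covering view, $C$ is fractionally discarded to the extent $1-y_C$.

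The input is *locally feasible* if each constraint has a distribution with the given marginals that satisfies it with probability at least $y_C$. It is *globally feasible* if one distribution on complete assignments has all the given marginals and satisfies every $C$ with probability at least $y_C$.

A *relaxation* is any class of locally feasible inputs that contains all the globally feasible ones. Examples come from the basic linear program, Raghavendra's semidefinite program, the Lasserre hierarchy from level $r$ on, and the integer hull. Auxiliary certificates, such as the vectors of a semidefinite solution, are not part of the input. The algorithm may recompute them at every step.

The *online rounding ratio* of a relaxation is the supremum of those $\beta$ for which some online algorithm keeps expected weight at least $\beta\sum_Cw_Cy_C$ on all its inputs.

### 5.2 The Optimal Rounding Ratio

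▶ **Theorem 13.** *For every language $\Gamma$ and every relaxation in the above sense, the online rounding ratio equals $\alpha(\Gamma)$.*

**Proof.** *No larger ratio is possible.* Use the instances of Section 3, and give $(v,x)$ the marginal $\mu_v$. Call each set $\{\pi\}\times[N]$ a *group*. For a constraint of batch $j$ and a group $G\subseteq S_j$, let $\mathrm{sat}_G$ be the fraction of $\ell\in G$ for which $(x^a_\ell)_a\in R$. Let $\mathrm{emp}_G(x)$ be the empirical distribution of $x_G$. Set
$$y=\min_{G\subseteq S_j}\ \max\Big\{0,\ \mathrm{sat}_G-\sum_ad_{TV}\big(\mathrm{emp}_G(x^a),\mu_{v_a}\big)\Big\}.$$

This input is globally feasible. Choose $\ell$ uniformly from the group $S_L$, and give $(v,x)$ the value $x_\ell$. Then correct each value using an optimal coupling of $\mathrm{emp}_{S_L}(x)$ with $\mu_v$. The marginals become exact, and by a union bound each constraint is satisfied with probability at least its $y$.

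The parameters $L$ and $B$ do not depend on $N$. By the law of large numbers, the weighted sum of the $y$'s is at least $\mathrm{lp}(I)-r\gamma-o(1)$ as $N\to\infty$. The data of batch $j$ depend only on $\lambda_1,\dots,\lambda_j$, so Lemma 6 still bounds every algorithm by $\mathrm{opt}(I)+\varepsilon$.

*Every smaller ratio is achievable.* We identify variables with similar fractional data, an idea from [20, 23]. Write $\alpha=\alpha(\Gamma)$. Fix a small $\delta>0$ and a finite $\delta$-net, in total variation, of the distributions on $D$. A *type* is a net point together with one of $\lceil r^2/\delta\rceil$ colours.

Regard the types as variables. For each of the finitely many constraints $C$ on distinct types, let $b(C)$ be its largest satisfaction probability given the net points as marginals. For all weights on these constraints, some assignment has value at least $\alpha\sum_Cw_Cb(C)$. By the minimax theorem, some random assignment $\psi$ of the types satisfies every such $C$ with probability at least $\alpha\,b(C)$.

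Give each input variable its nearest net point and an independent uniform colour. Assign it the value of its type under $\psi$, and keep the satisfied constraints. The colours in a constraint are distinct with probability at least $1-\delta$. Moving the marginals to the net costs at most $r\delta$. So $C$ is kept with probability at least $\alpha y_C-(r+1)\delta$.

Finally, with probability $\kappa=(r+1)\delta|D|^r$, use a uniformly random assignment instead. It satisfies each constraint with probability at least $|D|^{-r}$. The mixture keeps $C$ with probability at least $(1-\kappa)\alpha y_C$, and $\kappa\to0$ as $\delta\to0$. ◀

### 5.3 An Application – Ordering Problems

An *ordering predicate* is a nonempty set $P$ of permitted orders of $r\ge2$ positions. In the online problem, $r$-tuples of distinct variables arrive. The tuples held must all be in a permitted order under a single linear order of the variables. For Maximum Acyclic Subgraph, this means that arcs arrive and the held arcs must form no directed cycle.

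Guruswami, Håstad, Manokaran, Raghavendra and Charikar [11] showed that beating a random order offline is Unique-Games-hard. We use their device of cutting an order into intervals to obtain an unconditional online statement.

▶ **Theorem 14.** *For every ordering predicate $P$ on $r$ positions, the optimal competitive ratio with preemption is $|P|/r!$. In particular, it is $1/2$ for Maximum Acyclic Subgraph and $1/3$ for Betweenness.*

**Proof.** One uniformly random order achieves this ratio.

For the converse, let $q$ be large and let $D=\{0,\dots,q-1\}$. Let $I$ have $r$ variables and all $r!$ tuples on them, with equal weights. Let $(\pi_1,\dots,\pi_r)$ be the ranks in one permitted order. Take $\mu_v$ uniform, and let $\mu_C$ be the law of $(u+\pi_1,\dots,u+\pi_r)\bmod q$ for uniform $u$. Apply the construction of Section 3.2.

Sorting the new variables by $x_\ell$, for one $\ell\in S_L$, satisfies a constraint unless the values wrap around or are resampled. So the optimum is at least $1-r/q-r\gamma$.

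After batch $j$, take a linear order that satisfies the held constraints. Cut the $rq^{|\Lambda|}$ variables into $q$ intervals of equal size, and let $f_j$ map each variable to its interval. Let $R_C\subseteq[q]^r$ contain the tuples that have a tie or are in a permitted order. Every constraint held at the end then has $\tau=\infty$.

Each $p^k_v$ gives each interval mass at most $r/q$. Independent draws from these laws therefore contain a tie with probability at most $r^3/q$. Without ties, exactly $|P|$ of the $r!$ constraints of $I$ are satisfied. Lemma 6 bounds the expected value of the algorithm by $|P|/r!+r^3/q+\varepsilon$. Let $q\to\infty$ and $\gamma,\varepsilon\to0$. ◀

## References

1. Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.
2. N. Buchbinder, M. Feldman, and R. Schwartz. Online submodular maximization with preemption. In *SODA*, 2015.
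3. N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286, 2009.
4. P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.
5. D. Coppersmith, D. Gamarnik, M. Hajiaghayi, and G. B. Sorkin. Random MAX SAT, random MAX CUT, and their phase transitions. arXiv:math/0306047, 2003.
6. R. Eghbali, J. Saunderson, and M. Fazel. Competitive online algorithms for resource allocation over the positive semidefinite cone. arXiv:1802.01312, 2018.
7. N. Elad, S. Kale, and J. Naor. Online semidefinite programming. In *ICALP*, article 40, 2016.
8. Y. Fei, D. Minzer, and S. Wang. A dichotomy theorem for multi-pass streaming CSPs. arXiv:2509.11399, 2025.
9. M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.
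10. E. Grigorescu, Y.-S. Lin, S. Silwal, M. Song, and S. Zhou. Learning-augmented algorithms for online linear and semidefinite programming. arXiv:2209.10614, 2022.
11. V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM Journal on Computing*, 40(3), 2011.
12. E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.
13. T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
14. G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *FOCS*, 2008.
15. A. K. Lalani. Randomized online MAX-SAT cannot beat 3/4 even with full clause information. arXiv:2612.03234, 2026.
16. G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.
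17. E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23(3), 2013.
18. A. Nikolov, H. Tang, and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.
19. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.
20. P. Raghavendra and D. Steurer. How to round any CSP. In *FOCS*, 2009.
21. R. Raz. A counterexample to strong parallel repetition. In *FOCS*, 2008.
22. N. G. Singer, M. Tulsiani, and S. Velusamy. Optimal single-pass streaming lower bounds for approximating CSPs. arXiv:2604.08731, 2026.
23. Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. In *STOC*, 2011.
24. B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Expected variational inequalities. In *ICML*, 2025.
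25. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
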